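# Learning Conjunctions at the Optimal Malicious Noise Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We learn monomials to error $\epsilon$ under an unknown product distribution, with malicious noise of rate $\frac{\epsilon}{1+\epsilon}-\Delta$, in time polynomial in $n$ and $1/\Delta$. The threshold $\frac{\epsilon}{1+\epsilon}$ is the information-theoretic limit for Boolean hypotheses. Only the positive examples need to follow a product distribution. For randomized hypotheses we give a polynomial time approximation scheme for the optimal error, and show that no statistical query algorithm gives a fully polynomial one.

## 1 Introduction

In the malicious noise model [Val85], each example is supplied by an adversary with probability $\eta$. The limits of the model are known exactly. With Boolean hypotheses the best possible error is $\eta/(1-\eta)$, so error $\epsilon$ requires $\eta\le\epsilon/(1+\epsilon)$ [KL93]. With randomized hypotheses the best possible error is half as large [CDF+99, Bla26]. The general algorithms that reach these limits minimize the number of disagreements with a sample, a task that is NP-hard already for monomials.

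For monomials over $n$ variables under a product distribution, Mansour and Parnas [MP96] gave a polynomial time algorithm that tolerates a noise rate of order $\epsilon^{5/3}/n^{2/3}$. Two later lines of work removed the dependence on $n$ for certain distributions, even against a stronger adversary who may also delete examples.

The first combines outlier removal with polynomial approximation. It gives error $2\eta+\Delta$ [KSV25, KSTV25], and error $\eta+\Delta$ with randomized hypotheses [KSTV26]. It needs clean unlabeled examples from a hypercontractive distribution, and the exponent of $n$ in the running time grows as $\Delta\to0$. Such growth cannot be avoided by statistical query algorithms that nearly minimize disagreements, even under the uniform distribution [Fel12]. The second line learns halfspaces under the uniform distribution in fully polynomial time, with error $\eta^{\Omega(1)}$ [CKSV25] and more recently $\eta\,\mathrm{polylog}(1/\eta)$ [Hyp26].

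We reach the limit itself in fully polynomial time. Our results are the following.

1. Under every product distribution, a Boolean hypothesis with error $\frac{\eta}{1-\eta}+\Delta$ can be found in time $\mathrm{poly}(n,1/\Delta)$, for every $\eta<1/2$ (Theorem 4.1). The algorithm knows neither $\eta$ nor the distribution, and uses no clean data.
2. For every fixed $\gamma>0$, a randomized hypothesis with error $(\frac12+\gamma)\frac{\eta}{1-\eta}+\Delta$ can be found in time $\mathrm{poly}(n,1/\Delta)$ (Theorem 4.2).
3. For statistical query algorithms, the exponent in the second result must grow as $\gamma\to0$ (Theorem 5.1).

The algorithms assume nothing about the distribution of the negative examples, and they allow weak dependence among the variables of the positive ones. The hypotheses are not monomials, and the exponent in the first result is a large absolute constant.

The proof has two new ingredients. One is a linear program that turns a rough estimate of the marginals into an upper bound on every marginal, while charging each noisy example only once. The other is a reduction that splits the cube into single points and light subcubes, and learns each part separately. On a single point, a majority vote pays at most one mistake per noisy example. On light subcubes, randomization pays about one half. This slack absorbs the losses of a constant degree approximation.

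Several other tools are borrowed. Discarding examples with many false literals goes back to [MP96], and our filter is a simple relative of those in [KSV25, KSTV25]. We use the mean estimator of [DKK20], with repeated rescaling in the spirit of [KLSU19], and we threshold a fitted polynomial as in [KKMS08]. Step 4 is Blanc's iteration [Bla26] with the square rule of [CDF+99]. Independent rounding on cells of small mass appears in [LV25, CGK+26].

Section 2 fixes the model, Section 3 presents the algorithm, and Section 4 analyzes it. Lower bounds are in Section 5, and other distributions are treated in Section 6.

## 2 The Learning Model

Let $X=\{0,1\}^n$, let $D$ be a distribution over $X$, and let the target $c$ be a monomial, that is, a conjunction of literals. The learner receives $m$ labeled examples $(x,y)$. Each is independently marked *noisy* with probability $\eta<1/2$. The others are *clean*: they are drawn independently from $D$ and labeled by $c$. An adversary who sees the clean examples chooses the noisy ones. This includes the model of [MP96], where noisy examples come from a fixed distribution.

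A *randomized hypothesis* is a function $h:X\to[0,1]$, giving the probability of predicting 1. It is *Boolean* if its values lie in $\{0,1\}$. In both cases
$$error(h)=E_D|h(x)-c(x)|.$$
In [MP96] the error is measured under the noisy distribution. Corollary 4.1 covers that convention too.

Number the $d=2n$ literals. Let $Y_j(x)=1$ if literal $j$ is false on $x$, and $Y_j(x)=0$ otherwise. We identify $c$ with its set of literals and put
$$Z(x)=\sum_{j\in c}Y_j(x),$$
so that $c(x)=1$ exactly when $Z(x)=0$. For a set $U$ of literals and a vector $u$, write $Y_U=\prod_{j\in U}Y_j$, $u^U=\prod_{j\in U}u_j$ and $u(U)=\sum_{j\in U}u_j$. Also, $t_+=\max(t,0)$. A *subcube* is obtained from $X$ by fixing some variables.

**Definition 2.1** *Let $K\ge1$ be an integer. A distribution over $X$ is $K$-weakly dependent if, conditioned on any subcube of positive probability, the vector $Y$ and its mean $q$ satisfy*
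$$E[Y_U]\le K^{|U|-1}q^U\ \text{ for all }U\neq\emptyset,\qquad \mathrm{Cov}(Y)\preceq K\,\mathrm{diag}(q).$$
*The pair $(D,c)$ is $K$-admissible if $\Pr_D[c=1]=0$, or if $D$ conditioned on $c=1$ is $K$-weakly dependent.*

If $D$ is a product distribution, then $(D,c)$ is 1-admissible for every $c$. Indeed, conditioning on a subcube preserves independence, so $E[Y_U]$ is either $q^U$ or 0. The covariance matrix has one $2\times2$ block for each variable, of the form $\mathrm{diag}(q')-q'q'^{\top}$. The reader may therefore take $K=1$ until Section 6.

## 3 An Algorithm for Product Distributions

We use the following result, which is the main theorem of [DKK20, Section 3.1].

**Lemma 3.1 (List-decodable mean estimation)** *There is a polynomial time algorithm that, given a multiset $P\subset\mathbb R^d$ and $0<\alpha<1/2$, returns $O(1/\alpha^2)$ vectors with the following property. If $A\subseteq P$, $|A|\ge\alpha|P|$ and $\mathrm{Cov}(A)\preceq\mathrm{Id}$, then one of the vectors is within Euclidean distance $O(\log(1/\alpha)/\sqrt\alpha)$ of the mean of $A$.*

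We run it with a deterministic eigenvector routine, and stop it if it exceeds its time or list bound.

The parameters are a confidence $\delta$ and two reciprocals of integers, $\gamma\le1/6$ and $\sigma\le1/4$. Let $R\ge3$ be an integer that is at least $2\sqrt{K+1}$ times the distance in Lemma 3.1 for $\alpha=\gamma/2$. We can take $R=O(\sqrt K/\gamma)$. Set
$$B=\frac{4KR^2}{\gamma},\qquad T=\lceil\log_2\log_2d\rceil,\qquad s_t=B\cdot2^{2^{T-t}}\quad(0\le t\le T).$$
Then $s_0^2\ge d$, $s_{t+1}^2=Bs_t$ and $s_T=2B$. Let $k\ge3$ be the least odd integer with $(2KB^2)^k/k!\le\gamma$. Thus $k=\mathrm{poly}(K/\gamma)$, and $k$ does not depend on $n$ or $\sigma$. Finally, set
$$\tau=\frac{\gamma\sigma}{3d^k},\qquad \rho=\frac{\sigma^2}{\lceil\ln(4/\delta)\rceil},\qquad \kappa=\frac{\sigma\rho}{2n}.$$

Steps 1–4 form a procedure $\mathrm{Predict}(S)$, which maps a multiset $S$ of examples to a randomized hypothesis. Let $P\subseteq S$ be the examples labeled 1.

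**Step 1: Bounding the marginals.** Perform this step for every $a\in\{1,\dots,|P|\}$, viewed as a guess for the number of clean examples in $P$.

For a vector $v\ge0$ and a number $b\ge0$, define $\mathrm{Repair}(v,b)$ as follows. For each literal $i$, take a variable $w_x\in[0,1]$ for every $x\in P$ with $Y_i(x)=1$. Maximize $W=\sum_xw_x$ subject to
$$\sum_{j\ne i}\Big(\sum_xw_xY_j(x)-Kv_jW\Big)_+\le(Kb+1)W.\tag{1}$$
This is a linear program, and $w=0$ is feasible. Let $W_i$ be its optimum. Return the vector with coordinates $\lfloor W_i\rfloor/a+d\tau$.

Begin with a list containing only the all-ones vector. In round $t=0,\dots,T$, replace each vector $u$ on the list as follows.

- Choose powers of two $r_j$ with $(K+1)u_j\le r_j^2<4(K+1)u_j$. Apply Lemma 3.1, with $\alpha=\gamma/2$, to the points $(Y_j(x)/r_j)_j$ for $x\in P$. Multiply coordinate $j$ of each output by $r_j$.
- For each resulting vector $\mu$, put $\mathrm{Repair}(v,b)$ on the new list, where $v_j=|\mu_j|+u_j/s_t$ and $b=R^2s_t$.

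**Step 2: Filtering.** For every $a$ and every $u$ on its final list, start with $P'=P$. While some set $U$ of $k$ literals satisfies
$$|\{x\in P':Y_U(x)=1\}|>\frac{2a}{\gamma}\,(K^ku^U+\tau),$$
delete from $P'$ all examples with $Y_U(x)=1$.

**Step 3: Fitting.** Given weights $\omega:S\to[\frac12,\frac32]$, define $\mathrm{Fit}(\omega)$ as follows. For each set $P'$ from Step 2, use linear programming to find a polynomial $p$ of degree at most $k$ that minimizes
$$L(p)=\sum_{P'}\omega\,(1-p(x))_++\sum_{S\setminus P}\omega\,(p(x))_+.$$
The candidates are the constant 0 and the functions $\mathbf 1[p(x)>\theta]$, for all these $p$ and all $\theta$. For each $p$, at most $|S|+1$ thresholds need to be tried. Return a candidate $f$ that minimizes $\sum_S\omega\,|f(x)-y|$.

**Step 4: Randomizing.** Let $g(t)=t^2/(t^2+(1-t)^2)$. Start with $F\equiv0$ and repeat the following.

- For each example put $e=|F(x)-y|$ and $\omega=\frac12+g(e)$. Let $f=\mathrm{Fit}(\omega)$.
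- If $\sum_S\omega\,(e-|f(x)-y|)\le\sigma|S|$, return $H=g\circ F$. Otherwise replace $F$ by $(1-\frac\sigma2)F+\frac\sigma2f$.

**Step 5: The Boolean hypothesis.** Build a decision tree that reads $x_1,x_2,\dots$ in order. Split a node whenever more than $\rho m$ examples reach it and an unread variable remains. A leaf is *heavy* if more than $\rho m$ examples reach it, and *light* otherwise. A heavy leaf is a single point. Each level has at most $1/\rho$ internal nodes, so there are at most $2n/\rho$ leaves.

- On a heavy leaf, let $h$ be the majority label of its examples.
- On a light leaf, let $H=\mathrm{Predict}(S)$, where $S$ consists of the examples that reach it. Draw $\theta$ uniformly from $\{0,\sigma,\dots,1-\sigma\}$, independently for each leaf, and let $h=\mathbf 1[H>\theta]$ there.

## 4 Proof of Correctness

We first analyze one call to $\mathrm{Predict}(S)$. Let $I$ and $N$ be the clean and the noisy examples in $S$, and let $A=I\cap P$. If $A\ne\emptyset$, let $q$ be the mean of $Y$ over $A$. Note that $q_j=0$ for every $j\in c$.

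Call a nonempty $A$ *regular* if the uniform distribution on $A$ satisfies
$$E_A[Y_U]\le K^{|U|-1}q^U+\tau\quad(1\le|U|\le k),\qquad \mathrm{Cov}_A(Y)\preceq K\,\mathrm{diag}(q)+\tau\,\mathrm{Id}.$$
Call $S$ *good* if $|A|\le\kappa m$ or $A$ is regular. Lemma 4.6 will show that, with high probability, every call is made on a good set.

In Lemmas 4.1–4.3 we assume that $A$ is regular, that $|A|>\gamma|N|$, and that the guess is $a=|A|$. Put
$$\beta=\frac{|N|}{a}+d^2\tau.$$
Then $\beta\le2/\gamma$ and $|A|\ge\frac\gamma2|P|$.

The first lemma is the key to Step 1. The output of Repair bounds every marginal from above, and yet its total on the target is proportional to the amount of noise.

**Lemma 4.1** *Suppose that $\sum_j(q_j-v_j)_+\le b$, and let $u'=\mathrm{Repair}(v,b)$. Then $u'\ge q$ and*
$$u'(c)\le\big(2+Kb+Kv(c)\big)\beta.$$

**Proof:** If $q_i\le d\tau$, then $u'_i\ge q_i$ trivially. Otherwise, let $w$ be the indicator of the examples in $A$ with $Y_i=1$, so that $W=aq_i$. By regularity, for $j\ne i$,
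$$\sum_xw_xY_j(x)\le a(Kq_iq_j+\tau)\le W(Kq_j+1/d).$$
Hence $w$ satisfies (1). Since $aq_i$ is an integer, $\lfloor W_i\rfloor\ge aq_i$, and so $u'_i\ge q_i$.

Now let $i\in c$, let $w$ be optimal for $i$, and put $M=2+Kb+Kv(c)$. Keeping only the terms $j\in c$ in (1), and adding $\sum_xw_xY_i(x)=W_i$, gives $\sum_xw_xZ(x)\le MW_i$. Every $x$ in this sum has $Z(x)\ge1$. By the Cauchy–Schwarz inequality,
$$W_i^2\le\Big(\sum_xw_xZ(x)\Big)\Big(\sum_x\frac{w_x}{Z(x)}\Big),\qquad\text{so}\qquad W_i\le M\sum_{x\in P:\,Z(x)\ge1}\frac{Y_i(x)}{Z(x)}.$$
Sum this over $i\in c$. Each $x\in P$ with $Z(x)\ge1$ contributes exactly $M$, and each such example is noisy. Therefore $u'(c)\le M|N|/a+d^2\tau\le M\beta$. □

The next lemma shows that each round replaces the bound on $u(c)$ by roughly its square root.

**Lemma 4.2** *The final list contains a vector $u$ with $u\ge q$ and $u(c)\le\gamma\beta B^2$.*

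**Proof:** We show by induction that, at the start of round $t$, the list contains a vector $u\ge q$ with $u(c)\le s_t^2$. For $t=0$ the all-ones vector qualifies.

Take such a $u$ and write $s=s_t$. All coordinates of $u$ are at least $\tau$, so $\mathrm{Cov}_A(Y)\preceq(K+1)\mathrm{diag}(u)$. Thus Lemma 3.1 applies, and one of the vectors $\mu$ satisfies
$$\sum_j\frac{(\mu_j-q_j)^2}{u_j}\le R^2.$$
Since $|q_j-\mu_j|\le u_j/s+s(q_j-\mu_j)^2/u_j$, we have $\sum_j(q_j-v_j)_+\le R^2s=b$. Since $q$ vanishes on $c$, the Cauchy–Schwarz inequality gives
$$v(c)\le R\sqrt{u(c)}+u(c)/s\le(R+1)s.$$
By Lemma 4.1, the new vector satisfies $u'\ge q$ and
$$u'(c)\le K(R^2+R+3)s\beta\le2KR^2s\beta=\frac{\gamma\beta}{2}Bs.$$
For $t<T$ this is at most $Bs_t=s_{t+1}^2$. For $t=T$ it equals $\gamma\beta B^2$. □

With this vector, the filter loses few clean examples and leaves few examples that falsify many literals of the target.

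**Lemma 4.3** *Let $P'$ be obtained from the vector of Lemma 4.2. Then*
$$|A\setminus P'|\le\gamma|N|\qquad\text{and}\qquad\sum_{x\in P'}\binom{Z(x)}{k}\le\gamma|N|+\sigma|S|.$$

**Proof:** For $|U|=k$, at most $a(K^ku^U+\tau)$ examples of $A$ have $Y_U=1$. So in each deletion at most a $\gamma/2$ fraction of the deleted examples are clean. The first claim follows from $\frac{\gamma/2}{1-\gamma/2}\le\gamma$.

For the second claim, recall that $\gamma\beta/2\le1$. By the choice of $k$,
$$\sum_{U\subseteq c,\,|U|=k}K^ku^U\le\frac{(Ku(c))^k}{k!}\le\Big(\frac{\gamma\beta}{2}\Big)^k\frac{(2KB^2)^k}{k!}\le\frac{\gamma^2\beta}{2}.$$
Since $\binom Zk=\sum_{U\subseteq c,|U|=k}Y_U$, the stopping rule of the filter gives
$$\sum_{x\in P'}\binom{Z(x)}k\le\frac{2a}{\gamma}\Big(\frac{\gamma^2\beta}{2}+d^k\tau\Big)=\gamma|N|+a\tau\Big(\gamma d^2+\frac{2d^k}{\gamma}\Big)\le\gamma|N|+\sigma a.$$
□

We can now show that Fit does almost as well as a function that errs only on noisy examples. Write $\omega(N)$ for the total weight of $N$, and similarly for other sets.

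**Lemma 4.4** *If $S$ is good, then $f=\mathrm{Fit}(\omega)$ satisfies*
$$\sum_S\omega\,|f(x)-y|\le\omega(N)+3\gamma|N|+\tfrac32(\sigma|S|+\kappa m).$$

**Proof:** The constant 0 has weighted error at most $\omega(N)+\frac32|A|$. This suffices if $|A|\le\max(\gamma|N|,\kappa m)$.

Otherwise, take $P'$ from Lemma 4.3, and let $S'=P'\cup(S\setminus P)$. Consider the truncated inclusion–exclusion polynomial
$$p^*(x)=\sum_{j=0}^k(-1)^j\binom{Z(x)}j,$$
which has degree at most $k$. It equals 1 when $Z=0$. Since $k$ is odd, it equals $-\binom{Z-1}{k}\le0$ when $Z\ge1$.

Clean examples of either label therefore contribute nothing to $L(p^*)$. A noisy example labeled 0 contributes at most $\omega$, and a noisy example in $P'$ contributes at most $\omega\,(1+\binom Zk)$. Hence the minimizer $p$ satisfies
$$L(p)\le\omega(N\cap S')+\tfrac32(\gamma|N|+\sigma|S|).$$

For $\theta$ uniform in $(0,1)$, the expected weighted error of $\mathbf 1[p>\theta]$ on $S'$ is at most $L(p)$. Some $\theta$ does at least as well as this expectation. The examples outside $S'$ add at most $\omega(N\setminus S')+\frac32\gamma|N|$. □

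The following lemma gives the factor of two that we will later spend. It adapts the argument of [Bla26] to our approximate minimizer.

**Lemma 4.5** *Step 4 always stops after at most $4/\sigma^2$ updates. If $S$ is good, its output satisfies*
$$\sum_I|H(x)-c(x)|\le(\tfrac12+3\gamma)|N|+3\sigma|S|+2\kappa m.$$

**Proof:** We have $g(1-t)=1-g(t)$ and $0\le g'\le2$ on $[0,1]$. Let $\phi(e)=\int_0^e(\frac12+g(t))\,dt$, so that $0\le\phi\le1$ and $\phi''\le2$. An update changes $e$ by $\frac\sigma2(|f(x)-y|-e)$. By Taylor's theorem, it decreases $\sum_S\phi(e)$ by at least $(\frac{\sigma^2}{2}-\frac{\sigma^2}{4})|S|$. This bounds the number of updates.

The inequality $2e(1-e)\le e^2+(1-e)^2$ gives $(1-e)g(e)\le e/2$. Equivalently, $\omega\,(1-e)\le\frac12$. Put $\mathcal E=3\gamma|N|+3\sigma|S|+2\kappa m$. At termination, Lemma 4.4 gives $\sum_S\omega e\le\omega(N)+\mathcal E$. Therefore
$$\omega(I)=\omega(S)-\omega(N)\le\sum_S\omega\,(1-e)+\mathcal E\le\frac{|S|}{2}+\mathcal E.$$
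On the other hand $g(e)=|H(x)-y|$, so $\omega(I)=|I|/2+\sum_I|H(x)-c(x)|$. The claim follows, since $|S|-|I|=|N|$. □

It remains to relate the sample to $D$. The tree depends on the sample, so we treat all subcubes at once.

**Lemma 4.6** *Fix $K$, and let $(D,c)$ be $K$-admissible. For a sample size $m=\mathrm{poly}(d^k,1/\sigma,\log(1/\delta))$, the following hold with probability at least $1-3\delta/4$.*

*(a) At most $(\eta+\sigma)m$ examples are noisy.*

*(b) For every subcube, the examples lying in it form a good set.*

*(c) For every hypothesis that Step 4 or Step 5 can produce, its error exceeds its average error on the clean examples by at most $\sigma$.*

**Proof:** We allow each part failure probability $\delta/4$. Part (a) is Hoeffding's inequality. Condition on marks that satisfy (a). The clean examples are then at least $m/4$ independent draws from $D$.

For (b), let $\nu=\kappa\tau/(8dkK^k)$. By Hoeffding's inequality and a union bound, each of the $3^n$ subcubes has a frequency among the clean examples within $\nu$ of its probability. Let $C$ be a subcube whose set $A$ of clean positive examples has size more than $\kappa m$. The sets $C\cap\{c=1\}$ and $C\cap\{c=1\}\cap\{Y_U=1\}$ are subcubes or empty. So each $E_A[Y_U]$ is within $\nu'=2\nu/\kappa$ of $E_D[Y_U\mid C,\,c=1]$.

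It follows that, for $|U|\le k$, the product $q^U$ is within $k\nu'$ of its true value. Each covariance entry is within $3\nu'$ of its true value. Thus the two inequalities of Definition 2.1 hold on $A$ with additive terms $(kK^{k-1}+1)\nu'$ and $(K+3d)\nu'\,\mathrm{Id}$. Both coefficients are at most $\tau$, so $A$ is regular.

For (c), Sauer's lemma shows that there are at most $2^{(n+1)^{k+1}}$ threshold functions of degree $k$ polynomials on $X$. An output of Step 4 is determined by a sequence of at most $4/\sigma^2$ such functions. An output of Step 5 is determined by a tree with at most $2n/\rho$ leaves, each holding either a bit, or such a sequence and one of $1/\sigma$ thresholds. So all outputs lie in a fixed family, independent of $m$, whose size has logarithm $\mathrm{poly}(d^k,1/\sigma,\log(1/\delta))$. Hoeffding's inequality and a union bound give (c). □

**Theorem 4.1** *Fix $K$. For every $K$-admissible pair $(D,c)$, every $\eta<1/2$ and all $0<\Delta,\delta<1$, the algorithm with $\gamma=1/6$ and $\sigma=1/\lceil45/\Delta\rceil$ runs in time $\mathrm{poly}(n,1/\Delta,\log(1/\delta))$. With probability at least $1-\delta$, its Boolean hypothesis satisfies*
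$$error(h)\le\frac{\eta}{1-\eta}+\Delta.$$

**Proof:** Assume the conclusions of Lemma 4.6. Let $m_1$ and $m_2$ be the numbers of noisy examples in heavy and in light leaves, respectively.

If the majority label at a heavy leaf is wrong, that leaf has at least as many noisy examples as clean ones. So $h$ errs on at most $m_1$ clean examples in heavy leaves.

In a light leaf, $\Pr_\theta[h(x)=1]$ is within $\sigma$ of $H(x)$. Sum Lemma 4.5 over the at most $2n/\rho$ light leaves. The expected number of mistakes on their clean examples is at most $(\frac12+3\gamma)m_2+6\sigma m$.

Given the sample, the light leaves contribute independently, and the squares of their sizes sum to at most $\rho m^2$. By Hoeffding's inequality, the expectation is exceeded by more than $\sigma m$ with probability at most $\exp(-2\sigma^2/\rho)\le\delta/4$. Outside this event, the number of mistakes on all clean examples is at most
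$$m_1+(\tfrac12+3\gamma)m_2+7\sigma m.\tag{2}$$
For $\gamma=1/6$ this is at most $(\eta+8\sigma)m$. Since $1-\eta-\sigma\ge1/4$,
$$error(h)\le\frac{\eta+8\sigma}{1-\eta-\sigma}+\sigma\le\frac{\eta}{1-\eta}+37\sigma.$$

As for the running time, each call to Predict tries at most $m$ values of $a$. Each list has size $O(1/\gamma^2)^{T+1}=(2\log_2 d)^{O(\log(1/\gamma))}$. The rounding in Repair keeps the bit lengths from growing between rounds. Every filter and linear program takes time polynomial in $m$ and $d^k$, and $k$ is a constant. □

**Corollary 4.1** *Let $0<\epsilon<1$. Under every product distribution, monomials can be learned to error $\epsilon$ in time $\mathrm{poly}(n,1/\Delta,\log(1/\delta))$ whenever*
$$\eta\le\frac{\epsilon}{1+\epsilon}-\Delta.$$
*If the error is measured under the noisy distribution, as in [MP96], the same holds whenever $\eta\le\epsilon/2-\Delta$.*

**Proof:** The function $t/(1-t)$ has derivative at least 1, so in the first case $\eta/(1-\eta)\le\epsilon-\Delta$. Under the noisy distribution, $h$ and $c$ disagree with probability at most $(1-\eta)\,error(h)+\eta\le2\eta+\Delta$. □

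**Theorem 4.2** *Under the assumptions of Theorem 4.1, for every $0<\gamma\le1/2$, one can find with probability at least $1-\delta$ a randomized hypothesis with*
$$error(H)\le\Big(\frac12+\gamma\Big)\frac{\eta}{1-\eta}+\Delta,$$
*in time $(2n)^{\mathrm{poly}(1/\gamma)}\,\mathrm{poly}(1/\Delta,\log(1/\delta))$.*

**Proof:** Run Predict on the whole sample, with $1/\lceil3/\gamma\rceil$ in place of $\gamma$ and the same $\sigma$. By Lemmas 4.5 and 4.6,
$$error(H)\le\frac{(\frac12+\gamma)(\eta+\sigma)+5\sigma}{1-\eta-\sigma}+\sigma\le\Big(\frac12+\gamma\Big)\frac\eta{1-\eta}+\Delta.$$
The running time is bounded as before, now with $k=\mathrm{poly}(1/\gamma)$. □

## 5 Lower Bounds

The lower bounds of [KL93] and [CDF+99] already hold for product distributions, and we recall why. Fix all variables except $x_1$ to 1, and let $\Pr_D[x_1=0]=\eta/(1-\eta)$. The target is either the empty conjunction or $x_1$. The adversary always presents the point with $x_1=0$, wrongly labeled.

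The two targets produce the same distribution of examples. Every Boolean hypothesis has error at least $\eta/(1-\eta)$ for one of them, and every randomized hypothesis has at least half that error for one of them. The disputed point has mass $2\eta$ under the noisy distribution. Hence neither threshold in Corollary 4.1 can be raised, and the constant $1/2$ in Theorem 4.2 cannot be lowered.

We next consider the dependence on $\gamma$ in Theorem 4.2. A *statistical query* of tolerance $t$ [Kea98] specifies a function of $(x,y)$ with values in $[-1,1]$. It is answered with the function's expectation under the noisy distribution, up to $\pm t$. The proof below uses the standard orthogonality argument for such queries [BFJ+94].

**Theorem 5.1** *Fix $0<\eta\le1/3$ and an integer $r\ge1$, and let $\gamma=(2r)^{-r}/4$. For all large $n$ there is a product distribution $D$ on $n+1$ variables with the following property. Suppose an algorithm makes $Q$ statistical queries of tolerance $t$ and, for every monomial and noise distribution, achieves error at most $(\frac12+\gamma)\frac\eta{1-\eta}$ with probability at least $2/3$. Then*
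$$Q/t^2\ge\frac12\binom nr,$$
*even if the algorithm knows $D$ and $\eta$.*

**Proof:** Let $p=1-2^{-1/r}$, so that $\frac1{2r}\le p\le\frac12$. Put $\xi=p^r$ and $\lambda=(1+2\xi)\eta$, and note that $\lambda\le1-\eta$. Let $\pi$ be the product distribution on $x=(x_1,\dots,x_n)$ in which each bit is 0 with probability $p$. Under $D$ we draw $x$ from $\pi$, and an independent bit $x_0$ equals 1 with probability $\lambda/(1-\eta)$.

For a set $J\subseteq\{1,\dots,n\}$ of size $r$, let $c_J=\bigwedge_{i\in J}x_i$, so that $E_\pi c_J=1/2$. The target will be $x_0\wedge c_J$.

Define a reference distribution $P_0$ in which $x\sim\pi$ and, independently, $(x_0,y)$ equals $(0,0)$, $(1,0)$ or $(1,1)$ with probabilities $1-\eta-\lambda$, $\lambda$ and $\eta$. Let $\chi(0)=-1$, $\chi(1)=p/(1-p)$ and $\chi_J(x)=\prod_{i\in J}\chi(x_i)$. Under $\pi$, the functions $\chi_J$ are orthogonal, have mean zero, and are bounded by 1 in absolute value. Hence
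$$P_J=(1+y\chi_J(x))\,P_0$$
is a probability distribution.

When $c_J(x)=1$ we have $\chi_J(x)=2\xi$, so $P_J$ gives mass $\lambda\pi(x)$ to the point $(1,x)$ with label 1. The examples with label 0 have mass $(1-\eta)D(x_0,x)$. Thus $P_J$ is pointwise at least $1-\eta$ times the clean distribution, and it is a legal noisy distribution for this target.

The expectations of a query $\psi(x_0,x,y)$ under $P_J$ and $P_0$ differ by $\eta E_\pi[\psi(1,x,1)\chi_J(x)]$. By Bessel's inequality, this exceeds $t$ in absolute value for at most $1/t^2$ sets $J$. Let the oracle answer according to $P_0$ whenever that is legal, and fix the coins of the algorithm. Then the algorithm outputs the same hypothesis $h$ for all but $Q/t^2$ sets $J$.

Put $\zeta_J=E_\pi[(2h(1,x)-1)(2c_J(x)-1)]$. For disjoint sets $J$, the functions $2c_J-1$ are orthonormal. Applying Bessel's inequality to a random family of $\lfloor n/r\rfloor$ disjoint sets gives $E_J\zeta_J^2\le1/\lfloor n/r\rfloor$. So $\zeta_J\le\xi/2$ for all but a $4/(\xi^2\lfloor n/r\rfloor)$ fraction of the sets $J$. For those $J$,
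$$error(h)\ge\frac{\lambda}{1-\eta}\cdot\frac{1-\xi/2}{2}\ge\frac{1+\xi}{2}\cdot\frac{\eta}{1-\eta}>\Big(\frac12+\gamma\Big)\frac\eta{1-\eta}.$$
Averaging over $J$ and the coins, the success probability is at most $Q/(t^2\binom nr)+o(1)$. □

For statistical query algorithms, the exponent of $n$ is therefore $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$. The exponent in Theorem 4.2 is $\mathrm{poly}(1/\gamma)$, and we leave the correct rate of growth open.

## 6 Extensions

Admissibility constrains only the positive examples. In particular, Theorems 4.1 and 4.2 hold whenever $D$ conditioned on $c=1$ is a product distribution, whatever the probability and the distribution of the negative examples.

The positive examples may also have dependent variables. An *Ising model of width $w$* gives $x$ a probability proportional to
$$\exp\Big(\sum_{i<j}J_{ij}\bar x_i\bar x_j+\sum_i\theta_i\bar x_i\Big),\qquad \bar x_i=2x_i-1,$$
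where $J$ is symmetric with zero diagonal, $\sum_j|J_{ij}|\le w$ for every $i$, and the $\theta_i$ are arbitrary.

**Theorem 6.1** *Fix $w<1$. Theorems 4.1 and 4.2 hold whenever the positive examples are distributed as an Ising model of width $w$ conditioned on $c=1$. The negative examples may be distributed arbitrarily.*

**Proof:** We check Definition 2.1 for an integer $K\ge\max(e^{4w},1/(1-w))$. Conditioning on a subcube leaves an Ising model of width $w$ on the free variables. Literals of fixed variables are constant and can be ignored. The probability that a literal is false, given all the other variables, varies by a factor of at most $e^{4w}$. The chain rule now gives the first condition.

For the second condition we use Dobrushin's coupling argument. Fix $i$, and consider the two distributions conditioned on $x_i=1$ and on $x_i=0$. Resample a common random coordinate $j\ne i$ in both, coupled optimally, and take a stationary distribution of this joint chain. It is a coupling of the two distributions. Its disagreement probabilities satisfy $p_i=1$ and $p_j\le\sum_l|J_{jl}|p_l$ for $j\ne i$. Summing gives $\sum_jp_j\le1/(1-w)$.

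Let $V$ be the diagonal matrix of the variances of the $x_i$. Entry $(i,j)$ of $V^{-1}\mathrm{Cov}(x)$ is $\Pr[x_j=1\mid x_i=1]-\Pr[x_j=1\mid x_i=0]$, which is at most $p_j$ in absolute value. The absolute row sums bound the eigenvalues, so $\mathrm{Cov}(x)\preceq KV$. Since $Y$ is an affine function of $x$, its covariance is at most $K$ times its covariance under the product distribution with the same marginals. The latter is at most $\mathrm{diag}(q)$. □

Finally, the lower bound for Boolean hypotheses relies on a point of large mass, as Blanc [Bla26] points out. When there is no such point, our Boolean hypothesis does as well as the randomized one.

**Theorem 6.2** *Let $\sigma=1/\lceil45/\Delta\rceil$, and suppose that every point has probability at most $\sigma\rho=\Theta(\Delta^3/\log(4/\delta))$ under $D$. Then Theorem 4.2 holds with a Boolean hypothesis.*

**Proof:** Run Step 5 with $1/\lceil3/\gamma\rceil$ in place of $\gamma$. There are at most $1/\rho$ heavy leaves. By the proof of Lemma 4.6, each holds at most $(\sigma\rho+\nu)m\le2\sigma\rho m$ clean examples. So $m_1$ in (2) can be replaced by $2\sigma m$. The computation in Theorem 4.1 then gives error at most $(\frac12+\gamma)\frac\eta{1-\eta}+45\sigma$. □
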